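# DENSITY ESTIMATION FROM BIASED DATA WITH AN UNKNOWN LINK: HOW MANY INTENSITIES ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the biased data model $G=H(F)$, whose main instance is photon pile-up, the link $H$ is usually assumed known. We estimate the density of $F$ when $H$ is unknown, from $n$ observations with distribution $H(\eta_jF)$ at each of $m$ known intensities $\eta_j$. The density has integer Sobolev smoothness $\beta$ and is bounded below on a window that carries most, but not all, of the mass. Away from the origin, $H'$ has integer smoothness $\gamma$ and is bounded below. For every choice of intensities bounded away from zero, we determine the minimax integrated risk on the window up to constants. It is governed by the Diophantine properties of the numbers $\log\eta_j$. When $\gamma\le\beta$ and the intensities do not depend on $n$, two intensities give no consistency. The best rate is $n^{-\beta/(\beta+1)}$ with three and $(\log n/n)^{2\beta/(2\beta+1)}$ with four. Almost every choice of five gives the rate $n^{-2\beta/(2\beta+1)}$ of direct observations. Tuning the intensities to $n$ saves exactly one of them. For pile-up links, assuming only that one-photon events have probability bounded below, three fixed intensities are necessary and sufficient for the direct rate.

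**Keywords.** Biased data. Diophantine approximation. Minimax rates. Pile-up model. Transformation model. Unknown link.

## 1. Introduction

A detector that records only the first of several arrivals does not sample the arrival time distribution $F$. It samples a distorted distribution $G=H(F)$. Comte and Rebafka (2016) estimate the density $f$ of $F$ in this model by weighted and plug-in estimators. For $\beta$-smooth densities they reach the rate $n^{-2\beta/(2\beta+1)}$ of direct observations. Their estimators require the link $H$, as do those of Rebafka et al. (2010) and Comte and Rebafka (2012).

In fluorescence, $H$ is derived from a Poisson law for the number of photons. This law fails if the source fluctuates or the emitters blink. A single sample cannot reveal the failure, since it is always compatible with a linear link. The experimenter can, however, attenuate the light by a known factor $\eta$. Doing so at $m$ levels produces samples with distribution functions
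$$G_j(x)=H(\eta_jF(x)),\qquad j=0,\dots,m-1. \tag{1}$$
We study (1) with both $F$ and $H$ unknown. The risk is integrated over a window on which $f$ is $\beta$-smooth and bounded below; the precise assumptions are in Section 2.3. We answer three questions.

(1) *What is the minimax risk for given intensities?* Theorem 3.1 gives it up to constants, uniformly over intensities bounded away from zero.

(2) *How many intensities make the unknown link harmless?* If $H'$ is not assumed smoother than $f$, the best rates are as follows (Theorem 4.1).

| | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|
| fixed intensities | $1$ | $n^{-\frac{\beta}{\beta+1}}$ | $(\frac{\log n}{n})^{\frac{2\beta}{2\beta+1}}$ | $n^{-\frac{2\beta}{2\beta+1}}$ |
| intensities tuned to $n$ | $n^{-\frac{\beta}{\beta+1}}$ | $(\frac{\log n}{n})^{\frac{2\beta}{2\beta+1}}$ | $n^{-\frac{2\beta}{2\beta+1}}$ | $n^{-\frac{2\beta}{2\beta+1}}$ |

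(3) *What happens for the links considered by Comte and Rebafka?* Under their regularity conditions and for $\beta\ge2$, five fixed intensities are still necessary and sufficient for the direct rate (Theorem 4.2). For pile-up links with no moment condition on the number of photons, the answer is three (Theorem 4.3).

On a logarithmic scale, (1) is a transformation model with unknown transformation, unknown error law and a covariate taking $m$ values. The rates of Horowitz (1996), Chen (2002) and Chiappori et al. (2015) for such models require a continuously distributed covariate. With a discrete covariate, identification can be obtained from the behaviour of the link at the origin (Elbers and Ridder, 1982; Abbring and Ridder, 2015). Without such a condition, two levels leave a periodic ambiguity, which is also familiar in camera calibration (Grossberg and Nayar, 2003). The idea that a third, incommensurable level can restore identification appears in D'Haultfœuille and Février (2015), for triangular models. We know of no minimax rates for the transformation when the covariate takes finitely many values.

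Diophantine approximation enters minimax theory in boxcar deconvolution (Johnstone and Raimondo, 2004) and in its multichannel version (De Canditiis and Pensky, 2006; Pensky and Sapatinas, 2011). These papers are the closest in method. Their operator is known, linear and periodic. Here the problem is nonlinear, the coordinate in which it becomes a convolution is itself unknown, and there is no periodicity.

Section 2 describes the model. Section 3 defines the estimator and states the risk bounds. Section 4 treats the choice of intensities, and Section 5 concludes. All proofs are in Section 6.

## 2. Model and assumptions

### 2.1. Notations

We write $\|\cdot\|$ for the $\mathbb L^2$-norm on the interval under consideration. For an integer $k\ge1$, $W^k$ is the Sobolev space with norm $\|\varphi\|_{(k)}^2=\sum_{i\le k}\|\varphi^{(i)}\|^2$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. For $x\in\mathbb R^d$, $\|x\|_{\mathbb Z}$ is the sup-norm distance from $x$ to $\mathbb Z^d$; it is zero if $d=0$.

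The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the parameters $\beta,\gamma,m,\eta_*,L,L'$ defined below. In statements about *fixed* intensities, the constants may also depend on the intensities.

### 2.2. The leading example: pile-up with an unknown count law

A pulse produces $N\ge0$ photons with i.i.d. arrival times of law $F$, independent of $N$. A filter transmits each photon independently with probability $\eta$. Let $Z$ be the first transmitted arrival time, with $Z=\infty$ if there is none. Then $\mathbb P(Z>x)=\mathbb E[(1-\eta F(x))^N]$. Hence (1) holds with
$$H(y)=1-\mathbb E[(1-y)^N]. \tag{2}$$
Empty pulses are kept in the sample, so $H(1)$ may be less than one. The link of Comte and Rebafka (2016) is $H/H(1)$.

More generally, (1) says that the probability of a detection by time $x$ is an unknown function of the accumulated dose $\eta F(x)$.

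### 2.3. Assumptions

Fix $\eta_*\in(0,1)$ and $m=r+1\ge2$. A *design* is a vector $\eta$ with
$$1=\eta_0>\eta_1>\dots>\eta_r\ge\eta_*.$$
Put $a_j=-\log\eta_j$, $a=a_r$ and $a_*=-\log\eta_*$. For each $j$ we observe $n\ge2$ variables with distribution function (1), the remaining mass being at $\infty$. All observations are independent.

Recording stops at time $1$, and $F$ is the law of the arrivals up to that time, so $F(1)=1$. The density is estimated on $A=[0,1]$. Let $\beta,\gamma\ge1$ be integers and put $s=\max(\beta,\gamma)$.

**(A1)** $F\in\mathcal F_\beta$: we have $1/L\le F(0)\le\eta_*^2$, and on $A$ the density satisfies $f\ge1/L$ and $\|f\|_{(\beta)}\le L$.

**(A2)** $H\in\mathcal H_\gamma$: the map $H:[0,1]\to[0,1]$ is continuous and nondecreasing with $H(0)=0$. On $[\eta_*/L,1]$ it satisfies $H'\ge1/L'$ and $\|H'\|_{(\gamma)}\le L'$.

Nothing is assumed about $F$ before the window, and no smoothness is assumed for $H$ near zero. The bound $F(0)\le\eta_*^2$ makes the ranges of the doses $\eta_jF$ overlap sufficiently.

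We take $L'\ge8$. We take $L$ large enough that $F(x)=e^{\ell_0(x-1)}$, with $\ell_0=2a_*+4$, satisfies (A1) with strict inequalities. For a class $\mathcal H$ of links, the minimax risk is
$$\mathcal R_n(\eta,\mathcal H)=\inf_{\hat f}\ \sup_{F\in\mathcal F_\beta,\ H\in\mathcal H}\mathbb E\int_A(\hat f-f)^2 .$$

## 3. The estimator: definition and risk bounds

### 3.1. Estimation strategy

Let $\Lambda=\log F$ and $\Psi(t)=H(e^t)$, so that $G_j=\Psi(\Lambda-a_j)$. On $A$, the densities $g_j=G_j'$ satisfy
$$\log g_j(x)=u(x)+v(G_j(x)),\qquad u=\log\frac fF,\quad v=\log\Psi'\circ\Psi^{-1}. \tag{3}$$
Thus every log-density is a time effect plus a rank effect, and both effects are the same at all intensities. We estimate $u^\circ=u-\int_Au$ from this additive model. We then recover $\lambda=\exp\int_Au$ from one known attenuation.

Under (A1) we have $f\le2L$. Hence $1/L\le e^u\le2L^2$ and $|u^\circ|\le\log(2L^3)$.

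Cut $A$ into $\lceil\sqrt n\rceil$ equal bins and split each sample into two halves. Let $\hat g_j$ be the histogram estimator of $g_j$ from the first half, and put $Y_j=\log\max(\hat g_j,1/n)$. Let $\tilde G_j(x)$ be the empirical distribution function of the second half, evaluated at the left end of the bin containing $x$.

On $E=W^\beta(A)\times W^\gamma([0,1])$, define the operators
$$\hat{\mathcal A}(\varphi_1,\varphi_2)=(\varphi_1+\varphi_2\circ\tilde G_j)_{0\le j\le r},\qquad \Pi(\varphi_1,\varphi_2)=\varphi_1-\int_A\varphi_1 .$$
Let $\hat B:\mathbb L^2(A)^m\to\mathbb L^2(A)$ minimize the strongly convex criterion
$$\operatorname{Crit}(B)=\frac1n\|B\|_{\rm HS}^2+\|B\hat{\mathcal A}-\Pi\|_{\rm op}^2. \tag{4}$$
This is a variance term plus a worst-case squared bias, in the spirit of minimax linear estimation (Donoho, 1994; Juditsky and Nemirovski, 2018). Since $\hat{\mathcal A}$ takes finitely many values, $\hat B$ is measurable. Let $\hat u$ be $\hat BY$ truncated at $\pm\log(2L^3)$.

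Next put $x_0=a_*/(2L^2)$ and
$$\hat q(x)=\inf\{y\in A:\tilde G_r(y)\ge\tilde G_0(x)\},\qquad\inf\emptyset=1.$$
Define $1/\hat\lambda$ as the projection onto $[1/(2L^2),L]$ of
$$\frac1{ax_0}\int_0^{x_0}\!\!\int_x^{\hat q(x)}e^{\hat u(y)}\,dy\,dx .$$
The estimator of $f$ is
$$\hat f(x)=\hat\lambda\,e^{\hat u(x)}\exp\Big(-\hat\lambda\int_x^1e^{\hat u}\Big). \tag{5}$$
Among the intensities, it uses only $\eta_r$.

### 3.2. The minimax risk of an arbitrary design

Define
$$D(\xi)^2=\sum_{j=1}^r|e^{i\xi a_j}-1|^2,\qquad V(K)=\sum_{k=1}^K\ \max_{k\le\xi\le k+1}\frac1{D(\xi)^2}\in(0,\infty],$$
and, with $K$ ranging over the positive integers,
$$\rho_n(\eta)=\min\Big\{1,\ \inf_{K}\Big(K^{-2s}+\frac{V(K)}n\Big)\Big\}.$$

**Theorem 3.1.** *Under (A1) and (A2), uniformly over all $n\ge2$ and all designs,*
$$\mathcal R_n(\eta,\mathcal H_\gamma)\asymp n^{-2\beta/(2\beta+1)}+\rho_n(\eta).$$
*The upper bound is attained by the estimator (5).*

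The second term is the cost of not knowing the link. An oscillation of $\log F$ at frequency $\xi$ can be cancelled by an oscillation of $H$, and $D(\xi)$ measures how much of it remains visible in the data.

## 4. Choice of the intensities

### 4.1. General links

Put $\alpha=(a_1/a,\dots,a_{r-1}/a)\in\mathbb R^{m-2}$. A design has *type $\tau$* if, for some $c>0$,
$$\|k\alpha\|_{\mathbb Z}\ge ck^{-\tau}\qquad\text{for all }k\ge1.$$
Let $m\ge3$. By the Borel–Cantelli lemma, almost every design has type $\tau$ for every $\tau>1/(m-2)$. Type $1/(m-2)$ holds when $1,\alpha_1,\dots,\alpha_{r-1}$ form a basis of a real number field (Schmidt, 1980, Chapter II). An example is $a_j=a\,2^{(j-r)/r}$.

Define the rates
$$\psi_{n,0}=1,\qquad \psi_{n,1}=n^{-\frac s{s+1}},\qquad \psi_{n,2}=\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+1}},\qquad \psi_{n,d}=n^{-\frac{2s}{2s+1}}\quad(d\ge3).$$

**Theorem 4.1.**

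*(i) Every fixed design satisfies $\rho_n(\eta)\gtrsim\psi_{n,m-2}$. The reverse inequality holds if $m\ge3$ and the design has type $1/(m-2)$. It also holds for every design of type $\tau<1/2$, and hence for almost every design when $m\ge5$.*

*(ii) If the design may depend on $n$, then $\inf_\eta\rho_n(\eta)\asymp\psi_{n,m-1}$.*

For $\gamma\le\beta$, Theorems 3.1 and 4.1 give the table of the introduction.

The following heuristic, which the proofs do not use, explains the thresholds. The data compare $u$ at points where the values of $\Lambda$ differ by some $a_j$. Modulo $a$, these comparisons form a lattice of dimension $m-2$. Errors accumulate like the electrical resistance of this lattice. The resistance grows linearly in dimension one and logarithmically in dimension two, and it is bounded from dimension three on.

### 4.2. Twice differentiable links

Let $\mathcal H_*\subset\mathcal H_1$ consist of the twice differentiable links with
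$$1/L'\le H'\le L'/2,\qquad |H''|\le L'/2\qquad\text{on all of }[0,1].$$
These are conditions (3) and (4) of Comte and Rebafka (2016). They force $H$ to be nearly linear near zero, which is extra information. Nevertheless, the threshold stays at five.

**Theorem 4.2.** *Consider a fixed design.*

*(i) If $m\le4$ and $\beta\ge2$, then $\mathcal R_n(\eta,\mathcal H_*)\gtrsim(\log n/n)^{2\beta/(2\beta+1)}$.*

*(ii) Suppose that the design has type $\tau<1/2$, as almost every design with $m\ge5$ does. For every $\bar\beta$ there is a single estimator whose maximal risk over $\mathcal F_\beta\times\mathcal H_1$ is $O(n^{-2\beta/(2\beta+1)})$ for each $\beta\in\{1,\dots,\bar\beta\}$.*

### 4.3. Pile-up links

Let $\mathcal P$ be the class of links (2) with $\mathbb P(N=1)\ge1/L'$. No moment of $N$ is assumed finite.

**Theorem 4.3.** *Consider a fixed design.*

*(i) If $m=2$, then $\mathcal R_n(\eta,\mathcal P)\gtrsim1$.*

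*(ii) If $m=3$ and the design has some finite type, then $\mathcal R_n(\eta,\mathcal P)\asymp n^{-2\beta/(2\beta+1)}$.*

Part (ii) covers almost every design. It also covers the intensities $1,\frac12,\frac13$ when $\eta_*\le\frac13$, because $\log2/\log3$ is irrational and not a Liouville number (Baker, 1975, Theorem 3.1). The count laws used for part (i) have infinite mean, so there is no conflict with Elbers and Ridder (1982).

## 5. Conclusion

Under (A1) and (A2), knowledge of the link can be replaced by measurements at a few well-chosen intensities, with no loss in the rate of convergence. Five fixed intensities suffice in general, and three suffice for pile-up links. Their arithmetic matters. If all attenuations are integer powers of one factor, then $D$ has a nonzero root, and the minimax risk over $\mathcal H_\gamma$ does not tend to zero, whatever the value of $m$.

The results concern a window with $F(0)>0$, and adaptation to $\beta$ is proved only in the setting of Theorem 4.2(ii). We have not determined the exact rates over $\mathcal H_*$ for $m\le3$, nor studied the estimator numerically.

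## 6. Appendix

### 6.1. Recovering a function from its differences

Let $I$ be an interval of length $\ell\in[2a_*,\log L]$. For $\varphi\in\mathbb L^2(I)$, put $\Delta_j\varphi(t)=\varphi(t+a_j)-\varphi(t)$ if both points lie in $I$, and $\Delta_j\varphi(t)=0$ otherwise. Write $\Delta=(\Delta_1,\dots,\Delta_r)$.

Let $P_K$ be the orthogonal projection onto piecewise polynomials of degree less than $s$ on $K$ equal subintervals of $I$. It has rank $sK$, and $\|\varphi-P_K\varphi\|\lesssim K^{-k}\|\varphi\|_{(k)}$ for $k\le s$.

**Lemma 6.1.** *Suppose that $\rho=K^{-2s}+V(K)/n$ is finite. There is a linear operator $S:\mathbb L^2(I)^r\to\mathbb L^2(I)$ such that $\|S\|_{\rm HS}^2\lesssim n\rho$ and*
$$\inf_{c\in\mathbb R}\|S\Delta\varphi-\varphi-c\|^2\lesssim\rho\,\|\varphi\|_{(s)}^2\qquad\text{for all }\varphi\in W^s(I).$$

*Proof.* We may take $I=[0,\ell]$. Recall that $\ell\ge2a$.

*Step 1: folding a circle onto $I$.* Let $J=\lceil\ell/a\rceil$ and $\ell'=2Ja\in[2\ell,3\ell]$. Write $t\in[0,\ell')$ as $t=ia+y$, with $i$ an integer and $0\le y<a$. Put
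$$p=\min(i,\,2J-1-i)\,a+y .$$
Set $\varpi(t)=p$ if $p\le\ell$, and $\varpi(t)=p-a$ otherwise. Extend $\varpi$ with period $\ell'$. This map reverses the order of the blocks of length $a$ but keeps the orientation of each block. It has the following properties.

- It takes values in $I$ and is the identity on $[0,\ell)$.
- We have $\varpi(t)-t\in a\mathbb Z$ and $|\varpi(t+a_j)-\varpi(t)|\le3a$.
- It sends Lebesgue measure on a period to at most four times Lebesgue measure on $I$.

We join $p=\varpi(t)$ to $\varpi(t+a_j)$ by a path inside $I$. If $p+a_j>\ell$, first step by $-a$; this is possible because $\ell\ge2a$. Then step by $a_j$. Finish with at most four steps of $\pm a$, all in the same direction. It follows that
$$|\varphi(\varpi(t+a_j))-\varphi(p)|\le\sum_{|i|\le6}\big(|\Delta_j\varphi(p+ia)|+|\Delta_r\varphi(p+ia)|+|\Delta_r\varphi(p+a_j+ia)|\big).$$

Let $\xi_k=2\pi k/\ell'$ and $e_k(t)=e^{i\xi_kt}$, and let $c_k(\varphi)$ be the Fourier coefficients of $\varphi\circ\varpi$. Square the last inequality, integrate over a period and apply Parseval's identity. We obtain
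$$\varphi=\sum_kc_ke_k\ \text{ on }I,\qquad\sum_k|c_k|^2\lesssim\|\varphi\|^2,\qquad\sum_kD(\xi_k)^2|c_k|^2\lesssim\|\Delta\varphi\|^2. \tag{6}$$

The function $D$ is even and subadditive. Each unit interval contains a bounded number of the $\xi_k$. If $0<\xi_k<1$, a bounded integer multiple $l\xi_k$ lies in $[1,2]$, and $D(l\xi_k)\le lD(\xi_k)$. Therefore
$$\sum_{0<|\xi_k|\le K}D(\xi_k)^{-2}\lesssim V(K). \tag{7}$$

*Step 2: coercivity.* Let $\varphi\in W^s(I)$ and $d_k=\int_I\varphi e_k$, so that $\|\varphi\|^2=\sum_kc_kd_k$. Integration by parts and Bessel's inequality give
$$\sum_{|\xi_k|>K}|d_k|^2\lesssim K^{-1}\sup_I\varphi^2+K^{-2}\|\varphi'\|^2 .$$
Moreover $\sup_I\varphi^2\lesssim\|\varphi\|\,\|\varphi\|_{(1)}$. Apply the Cauchy–Schwarz inequality separately to the low and the high frequencies. This gives
$$\|\varphi\|^2\lesssim\sum_{|\xi_k|\le K}|c_k|^2+K^{-1}\|\varphi\|\,\|\varphi\|_{(1)}+K^{-2}\|\varphi\|_{(1)}^2 .$$
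By the interpolation inequality $\|\varphi\|_{(1)}\lesssim\|\varphi\|^{1-1/s}\|\varphi\|_{(s)}^{1/s}$ and Young's inequality,
$$\|\varphi\|^2\lesssim\sum_{|\xi_k|\le K}|c_k|^2+K^{-2s}\|\varphi\|_{(s)}^2. \tag{8}$$

On $E_0=\{\varphi\in W^s(I):c_0(\varphi)=0\}$, consider the quadratic form
$$Q(\varphi)=n\|\Delta\varphi\|^2+\|\varphi\|_{(s)}^2 .$$
Put $\sigma_k^2=(nD(\xi_k)^2+1/\rho)^{-1}$. From (6), (7) and (8), for $\varphi\in E_0$,
$$\|\varphi\|^2\lesssim\rho\,Q(\varphi),\qquad\sum_k\sigma_k^{-2}|c_k(\varphi)|^2\lesssim Q(\varphi). \tag{9}$$

*Step 3: the operator and its bias.* Let $Rz$ minimize $n\|z-\Delta\varphi\|^2+\|\varphi\|_{(s)}^2$ over $E_0$, and put $S=P_KR$. The normal equations are $Q(Rz,\phi)=n\langle z,\Delta\phi\rangle$ for all $\phi\in E_0$. They imply
$$Q(Rz)\le n\|z\|^2,\qquad Q(\varphi-R\Delta\varphi)\le\|\varphi\|_{(s)}^2\quad(\varphi\in E_0). \tag{10}$$
Hence, for $\varphi\in E_0$,
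$$\|S\Delta\varphi-\varphi\|\le\|R\Delta\varphi-\varphi\|+\|P_K\varphi-\varphi\|\lesssim\sqrt\rho\,\|\varphi\|_{(s)} .$$
For general $\varphi$, apply this bound to $\varphi-c_0(\varphi)$.

*Step 4: the Hilbert–Schmidt norm.* Write
$$Sz=\sum_k\frac{c_k(Rz)}{\sigma_k}\,\sigma_kP_Ke_k .$$
By (9) and (10), the map $z\mapsto(c_k(Rz)/\sigma_k)_k$ into square-summable sequences has norm $\lesssim\sqrt n$. Integrating $e_k$ by parts against the $sK$ normalized Legendre polynomials gives $\|P_Ke_k\|^2\lesssim\min(1,K^2/\xi_k^2)$. Thus
$$\|S\|_{\rm HS}^2\lesssim n\sum_{b\in\mathbb Z}\frac1{1+b^2}\sum_{k:\ bK\le\xi_k<(b+1)K}\sigma_k^2 .$$
In a nonempty inner sum, let $k_0$ minimize $D(\xi_k)$. Its term is at most $\rho$. For every other $k$ in that sum,
$$D(\xi_{k-k_0})\le D(\xi_k)+D(\xi_{k_0})\le2D(\xi_k).$$
By (7), each inner sum is therefore $\lesssim\rho+V(K)/n\lesssim\rho$. □

### 6.2. Proof of the upper bound in Theorem 3.1

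Both $\hat f$ and $f$ are bounded, so we may assume that $n$ is large and $\rho_n<1$. Let $K$ attain the infimum in $\rho_n$, and put $\bar\rho=\rho_n+n^{-2\beta/(2\beta+1)}$.

The function $\Lambda$ is bounded in $W^{\beta+1}(A)\subset C^\beta$. The function $\Psi$ is bounded in $W^{\gamma+1}([\log(\eta_*/L),0])\subset C^\gamma$. Both have derivatives bounded below. By the chain rule, composition with these maps or their inverses is bounded on $W^k$, for $k\le\beta$ and $k\le\gamma$ respectively.

In particular, after a Sobolev extension of $v$ to $[0,1]$, the pair $\theta=(u,v)$ is bounded in $E$. The densities $g_j$ are bounded below on $A$ and bounded in $W^1(A)$.

*Step 1: a comparison operator.* Let $\mathcal A$ be defined as $\hat{\mathcal A}$, with $G_j$ in place of $\tilde G_j$. We construct $B_0$ such that
$$n^{-1}\|B_0\|_{\rm HS}^2+\|B_0\mathcal A-\Pi\|_{\rm op}^2\lesssim\bar\rho. \tag{11}$$
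It may depend on $(F,H)$, because it serves only to bound the minimum of (4).

Let $I=\Lambda(A)$. For $X\in\mathbb L^2(A)^m$, put $y_j=X_j\circ\Lambda^{-1}$. If $X=\mathcal A(\varphi_1,\varphi_2)$, then
$$y_j(t)=\phi_1(t)+\phi_2(t-a_j),\qquad \phi_1=\varphi_1\circ\Lambda^{-1},\quad\phi_2=\varphi_2\circ\Psi .$$
Below, $z_j(t)$ is defined when $t$ and $t+a_j$ lie in $I$, and is zero otherwise.

Suppose that $\gamma\le\beta$. Put $z_j(t)=y_j(t+a_j)-y_0(t)$, and let $B_0X$ be $(Sz)\circ\Lambda$ minus its mean. When $X=\mathcal A(\varphi_1,\varphi_2)$, we have $z=\Delta\phi_1$. So (11) follows from Lemma 6.1.

Suppose that $\gamma>\beta$. Put $z_j(t)=y_0(t+a_j)-y_j(t+a_j)$ and $K_1=\lceil n^{1/(2\beta+1)}\rceil$. Let $B_0X$ be $(P_{K_1}y_0-Sz)\circ\Lambda$ minus its mean. When $X=\mathcal A(\varphi_1,\varphi_2)$, we have $z=\Delta\phi_2$ and $y_0=\phi_1+\phi_2\in W^\beta(I)$. The left side of (11) is then $\lesssim\rho_n+K_1/n+K_1^{-2\beta}\lesssim\bar\rho$.

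*Step 2: the estimated operator.* Let $\zeta=\max_j\sup_A|\tilde G_j-G_j|$. The bins have length at most $n^{-1/2}$, so $n\zeta^2$ has bounded moments by the Dvoretzky–Kiefer–Wolfowitz inequality. We have
$$|\varphi_2(\tilde G_j(x))-\varphi_2(G_j(x))|^2\le\zeta\int_{|y-G_j(x)|\le\zeta}\varphi_2'(y)^2\,dy .$$
Integrating in $x$ and using the lower bound on $g_j$ gives $\|\hat{\mathcal A}-\mathcal A\|_{\rm op}\lesssim\zeta$. By (11),
$$\operatorname{Crit}(\hat B)\le\operatorname{Crit}(B_0)\lesssim(1+n\zeta^2)\,\bar\rho. \tag{12}$$

*Step 3: the noise.* Put $\bar g_j=\mathbb E\hat g_j$ and $\varepsilon_j=\hat g_j/\bar g_j-1$, and define $w_j$ by
$$Y_j=\log g_j+\varepsilon_j+w_j .$$
Then $\varepsilon_j$ is centered, and $\operatorname{Var}\langle\varepsilon_j,\varphi\rangle\lesssim\|\varphi\|^2/n$ for every $\varphi$. Hence $\mathbb E\|B\varepsilon\|^2\lesssim\|B\|_{\rm HS}^2/n$ for every fixed $B$.

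We claim that $\mathbb E\|w_j\|^2\lesssim1/n$. Poincaré's inequality on the bins gives $\|\log\bar g_j-\log g_j\|^2\lesssim1/n$. Each bin count is binomial with mean of order $\sqrt n$, so $\mathbb E\varepsilon_j(x)^4\lesssim1/n$. If $\varepsilon_j(x)\ge-1/2$, then $|Y_j-\log\bar g_j-\varepsilon_j|\le\varepsilon_j^2$ at $x$. The opposite event has probability at most $e^{-c\sqrt n}$, and on it the same quantity is $\lesssim\log n$. This proves the claim.

By (3),
$$\hat BY-u^\circ=(\hat B\hat{\mathcal A}-\Pi)\theta+\hat B\varepsilon+\hat B\big(w+(\mathcal A-\hat{\mathcal A})\theta\big). \tag{13}$$
The pair $(\hat B,\zeta)$ is independent of $(\varepsilon,w)$. Given the second half-samples, the mean squared norm of (13) is therefore $\lesssim(1+n\zeta^2)\operatorname{Crit}(\hat B)$. Truncation does not increase the error, so (12) yields
$$\mathbb E\|\hat u-u^\circ\|^2\lesssim\bar\rho .$$

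*Step 4: the scale.* For $x\le x_0$ we have $\Lambda(x)\le-2a_*+2L^2x\le-a_*$. So there is $q(x)\in A$ with $\Lambda(q(x))=\Lambda(x)+a$. It satisfies
$$G_r(q(x))=G_0(x),\qquad0\le q(x)-x\le La,\qquad\int_x^{q(x)}e^{u^\circ}=\frac a\lambda .$$
Since $g_r$ is bounded below, $|\hat q-q|\lesssim\zeta$ on $[0,x_0]$. Fubini's theorem then gives
$$|1/\hat\lambda-1/\lambda|\lesssim\zeta/a+\|\hat u-u^\circ\| .$$
Formula (5) returns $f$ when $(\hat\lambda,\hat u)=(\lambda,u^\circ)$. All the quantities in it are bounded, so
$$\|\hat f-f\|\lesssim\zeta/a+\|\hat u-u^\circ\|. \tag{14}$$
Finally, $D(1)\lesssim a$. Hence $\mathbb E\zeta^2/a^2\lesssim V(1)/n\le\rho_n$. □

### 6.3. Proof of the lower bound in Theorem 3.1

*Step 1: the hypotheses.* Let $K$ be the least integer with $V(K)/n\ge K^{-2s}$. By minimality, $\rho_n\lesssim K^{-2s}$.

In this proof, $\xi_k$ denotes a minimizer of $D$ on $[k,k+1]$. One parity class $\mathcal K\subset\{1,\dots,K\}$ carries at least half of $V(K)$. Given a small constant $\kappa>0$, we can therefore choose $b_k\ge0$, $k\in\mathcal K$, with
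$$b_kD(\xi_k)\le\epsilon:=\frac\kappa{\sqrt n},\qquad\sum_{k\in\mathcal K}b_k^2=\frac{\kappa^2}2K^{-2s}. \tag{15}$$
The frequencies $\pm\xi_k$, $k\in\mathcal K$, are at mutual distance at least one. So Ingham's inequalities (Section 6.7) apply to them.

For $\omega\in[-1,1]^{\mathcal K}$ and $t\le0$, put
$$\delta_k(t)=\frac{b_k}{\xi_k}\sin(\xi_kt),\qquad\delta=\sum_k\omega_k\delta_k,\qquad\Phi(t)=t+\delta(t).$$
Define
$$F_\omega(x)=\exp\Phi(\ell_0(x-1))\quad(x\le1),\qquad H_\omega(y)=\tfrac12\exp\Phi^{-1}(\log y).$$
By the Cauchy–Schwarz inequality, $\sup|\delta^{(i)}|\lesssim\kappa$ for $0\le i\le s$. By Ingham's upper bound, $\delta^{(s+1)}$ has $\mathbb L^2$-norm $\lesssim\kappa$ on every unit interval. For small $\kappa$, it follows that $1/2\le\Phi'\le3/2$, $F_\omega\in\mathcal F_\beta$ and $H_\omega\in\mathcal H_\gamma$.

On $\mathcal F_\beta$, the map $f\mapsto f/F=\Lambda'$ is Lipschitz in $\mathbb L^2(A)$. Cosine sums are even, so Ingham's lower bound on $[-\ell_0,\ell_0]$ gives
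$$\|f_\omega-f_{\omega'}\|^2\gtrsim\sum_kb_k^2(\omega_k-\omega_k')^2. \tag{16}$$

*Step 2: Fisher information.* Fix $j$, and let $T(t)=\Phi^{-1}(\Phi(t)-a_j)$. At intensity $\eta_j$, the variable $\ell_0(Z-1)$ has on $(-\infty,0]$ the density
$$p(t)=\frac12\,e^{T(t)}\,\frac{\Phi'(t)}{\Phi'(T(t))}\lesssim e^t .$$
It also has an atom at $\infty$, of mass $1-e^{T(0)}/2\ge1/2$.

Write $\partial=\partial/\partial\omega_k$. Then $\partial T=(\delta_k(t)-\delta_k(T))/\Phi'(T)$, and
$$\partial\log p=\partial T\Big(1-\frac{\delta''(T)}{\Phi'(T)}\Big)+\frac{\delta_k'(t)-\delta_k'(T)}{\Phi'(t)}+\delta_k'(T)\,\frac{\delta'(T)-\delta'(t)}{\Phi'(t)\Phi'(T)}. \tag{17}$$
We bound this in the norm $\|\varphi\|_*^2=\int_{-\infty}^0\varphi^2e^t\,dt$.

Let $h(t)=T(t)-(t-a_j)$. Since $\Phi(T)-\Phi(t-a_j)=\delta(t)-\delta(t-a_j)$, we have $|h(t)|\le2|\delta(t)-\delta(t-a_j)|$. By (15) and Ingham's upper bound,
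$$\|h\|_*\lesssim\epsilon\Big(\sum_k\xi_k^{-2}\Big)^{1/2}\lesssim\epsilon,\qquad\sup|h|\lesssim\epsilon K .$$

For $0\le\vartheta\le1$, the map $t\mapsto t-a_j+\vartheta h(t)$ has derivative in $[1/3,3]$. The composition of $\delta''$ with it therefore has bounded $\|\cdot\|_*$-norm. Consequently
$$\|\delta''(T)\|_*\lesssim1,\qquad\|\delta'(T)-\delta'\|_*\lesssim\|\delta'(\cdot-a_j)-\delta'\|_*+\sup|h|\lesssim\epsilon K .$$
Since $b_k\le1/K$ and $\xi_k\le2K$, we also have
$$|\partial T|\lesssim\epsilon+b_k\sup|h|\lesssim\epsilon,\qquad|\delta_k'(t)-\delta_k'(T)|\le\epsilon+2|h(t)|,\qquad|\delta_k'|\le1/K .$$
Each term of (17) thus has $\|\cdot\|_*$-norm $\lesssim\epsilon$. The atom contributes $\lesssim|\partial T(0)|^2\lesssim\epsilon^2$ to the information. So one observation carries Fisher information $\lesssim\kappa^2/n$ about $\omega_k$, uniformly in $\omega$.

*Step 3: Assouad's argument.* Consider two vertices of $\{-1,1\}^{\mathcal K}$ that differ in one coordinate. Integrating along the edge between them shows that the laws of the whole sample are at Hellinger distance $\lesssim\kappa$. For small $\kappa$, their total variation distance is at most $1/2$.

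Under the uniform prior on the vertices, any guess of $\omega_k$ is then wrong with probability at least $1/4$ (see Tsybakov, 2009, Chapter 2). Apply this to the vertex whose density is nearest to a given estimator. By (16), the maximal risk is $\gtrsim\sum_kb_k^2\gtrsim\rho_n$.

*Step 4: the direct rate.* Now keep the link fixed at $H(y)=y/2$. Take $K=\lceil n^{1/(2\beta+1)}\rceil$, and for $k\le K$ take $\xi_k=k$ and $b_k=\kappa K^{-\beta-1/2}\le\epsilon$. Then $F_\omega\in\mathcal F_\beta$, and (16) holds. The score is $\delta_k+\delta_k'/\Phi'=O(\epsilon)$, and the atom does not depend on $\omega$. Step 3 gives the lower bound $n^{-2\beta/(2\beta+1)}$. This link belongs to $\mathcal H_\gamma$, to $\mathcal H_*$ and to $\mathcal P$. □

### 6.4. Proof of Theorem 4.1

Put $V_1(K)=K^2$, $V_2(K)=K\log(2K)$ and $V_d(K)=K$ for $d\ge3$. Then
$$\inf_K\big(K^{-2s}+V_d(K)/n\big)\asymp\psi_{n,d}.$$
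It therefore suffices to compare $V(K)$ with $V_d(K)$ for large $K$.

*Lower bounds.* Let $\nu\ge2$ be such that at most $d$ of the numbers $\nu a_j/(2\pi)$ are not integers. If $d=0$, then $D(\nu)=0$. So $V(K)=\infty$ for $K\ge\nu$, and $\rho_n\gtrsim1$.

If $d\ge1$, let $X=\lfloor K/\nu\rfloor$. Cut the $d$-dimensional torus into $M^d$ equal cubes, where $M^d\le X/2$. Some cube contains at least $(X+1)/M^d$ of the points $(k\nu a_j/(2\pi))_j$, $0\le k\le X$. Taking differences gives
$$\#\{1\le k\le X:\ D(k\nu)\le C/M\}\ge X/(2M^d). \tag{18}$$
The frequencies $k\nu$ lie in distinct unit intervals. Summing over dyadic $M$ yields
$$V(K)\gtrsim X\sum_MM^{2-d}\gtrsim V_d(X).$$
For an arbitrary design, take $\nu=2\pi$ and $d=m-1$. For a fixed design, take $\nu=2\pi\lceil a\rceil/a$ and $d=m-2$. This proves both lower bounds.

*Upper bounds.* For $\xi>0$, let $k$ be the integer nearest to $\xi a/(2\pi)$. We have $\|\xi a_j/(2\pi)\|_{\mathbb Z}\lesssim D(\xi)$ for every $j$, and $\alpha_j\le1$. Hence
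$$D(\xi)\gtrsim|\xi a-2\pi k|+\|k\alpha\|_{\mathbb Z}. \tag{19}$$
Group the terms of $V(K)$ according to the value of $k$ at the maximizer. Every such $k$ is at most $aK$, and we get
$$V(K)\lesssim\frac1{a^2}+\sum_{1\le k\le aK}\Big(\frac1{\|k\alpha\|_{\mathbb Z}^2}+\frac1{a\|k\alpha\|_{\mathbb Z}}\Big). \tag{20}$$

Suppose that the design has type $\tau$. The integers $k\ge0$ with $\|k\alpha\|_{\mathbb Z}\le y$ are then at least $(c/(2y))^{1/\tau}$ apart, and $0$ is one of them. So $[1,X]$ contains $\lesssim Xy^{1/\tau}$ of them. Summing over dyadic $y\gtrsim X^{-\tau}$ gives, for $p\in\{1,2\}$,
$$\sum_{1\le k\le X}\|k\alpha\|_{\mathbb Z}^{-p}\lesssim\begin{cases}X&\text{if }p\tau<1,\\X\log(2X)&\text{if }p\tau=1,\\X^{p\tau}&\text{if }p\tau>1.\end{cases} \tag{21}$$
For fixed $a$, (20) and (21) prove the upper bounds in (i).

For (ii), we may assume that $n$ is large. Let $K$ minimize $K^{-2s}+V_{m-1}(K)/n$.

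- If $m=2$, take $a=1/(2K)$. The sum in (20) is empty, so $V(K)\lesssim K^2$.
- If $m=3$, take $a=K^{-1/2}$ and a fixed $\alpha$ of type $1$. Then $V(K)\lesssim K\log(2K)$.
- If $m\ge4$, take $a=K^{-1/2}$ and a fixed $\alpha$ of type $1/(m-2)$. Then $V(K)\lesssim K$. □

### 6.5. Proof of Theorem 4.2

*Proof of (i).* We may assume that $n$ is large. Use the notation of Section 6.3 with $s=\beta$. Apply (18) with $d=2$ and dyadic $M\le K^{1/4}$. For large $K$ this gives
$$\sum_{k\le K}\frac1{D(\xi_k)^2+K^{-1/2}}\gtrsim K\log K .$$
Take $K=\lceil C(n/\log n)^{1/(2\beta+1)}\rceil$ with $C$ large. Then (15) can be satisfied together with the extra constraint
$$b_k^2K^{-1/2}\le\epsilon^2 .$$

Let $t_0=-\frac12\log K$. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Replace every $\delta_k(t)$ by $\chi(t-t_0)\delta_k(t)$. For large $n$ this does not change $F_\omega$ on $A$.

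Since $\beta\ge2$,
$$\sup\big(|\delta|+|\delta'|+|\delta''|\big)\lesssim\sum_kb_k\xi_k\lesssim\kappa K^{3/2-\beta}\le\kappa K^{-1/2}.$$
The link $H_\omega$ is linear on $[0,K^{-1/2}/e]$. Elsewhere $|H_\omega''(y)|\lesssim\kappa K^{-1/2}/y\lesssim\kappa$. Hence $H_\omega\in\mathcal H_*$ for small $\kappa$.

The score (17) is unchanged for $t\ge t_0+a_*+1$, and it vanishes for $t\le t_0-1$. Between these points it is $O(b_k)$, on a set of probability $\lesssim K^{-1/2}$. The Fisher information is thus still $\lesssim\epsilon^2$. Step 3 of Section 6.3 gives a risk $\gtrsim K^{-2\beta}$. □

*Proof of (ii).* Take $\gamma=1$ and put $r_\beta=n^{-\beta/(2\beta+1)}$. Let $\hat f_\beta$ be the estimator (5) obtained after adding the term $n^{-1}(\log n)^2\|B\|_{\rm op}^2$ to (4).

By (19), $D(\xi)^{-2}\lesssim K^{2\tau}$ at every nonzero frequency in (8). Hence
$$\|\varphi\|^2\lesssim\big(K^{-2\beta}+K^{2\tau}/n\big)\,Q(\varphi)$$
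for all $\varphi\in E_0$ and all $K$. With (10), this gives $\|B_0\|_{\rm op}^2/n\lesssim n^{-\beta/(\beta+\tau)}$. Because $\tau<1/2$, this is smaller than $r_\beta^2$ by a power of $n$. Also $\bar\rho\lesssim r_\beta^2$, by Theorem 4.1.

By the Dvoretzky–Kiefer–Wolfowitz and Bernstein inequalities, with probability $1-O(1/n)$,
$$\zeta^2\lesssim\frac{\log n}n,\qquad\max_j\sup_A\varepsilon_j^2\lesssim\frac{\log n}{\sqrt n}.$$
On this event $\|w\|^2\lesssim(\log n)^2/n$. Comparison with $B_0$ shows that the minimum of the modified criterion is then $\lesssim r_\beta^2$.

Each observation contributes to $\varepsilon$ a vector of norm $\lesssim n^{-3/4}$. Apply Talagrand's inequality (Section 6.7) conditionally on the second half-samples. With probability at least $1-1/n$,
$$\|\hat B\varepsilon\|\lesssim\frac{\|\hat B\|_{\rm HS}}{\sqrt n}+\|\hat B\|_{\rm op}\Big(\sqrt{\frac{\log n}n}+\frac{\log n}{n^{3/4}}\Big).$$
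By (13) and (14), there is a constant $C_1$ such that $\|\hat f_\beta-f\|\le C_1r_\beta$ with probability $1-O(1/n)$. This holds uniformly over $\mathcal F_\beta\times\mathcal H_1$, for every $\beta\le\bar\beta$.

We finish with Lepski's rule. Let $\hat\beta\le\bar\beta$ be the largest integer such that $\|\hat f_{\hat\beta}-\hat f_{\beta'}\|\le2C_1r_{\beta'}$ for all $\beta'<\hat\beta$. Suppose that $F\in\mathcal F_\beta$. The classes are nested, so with probability $1-O(1/n)$ we have $\hat\beta\ge\beta$ and $\|\hat f_{\hat\beta}-f\|\le3C_1r_\beta$. On the complementary event the loss is bounded. □

### 6.6. Proof of Theorem 4.3

*Proof of (i).* Let $\xi=2\pi/a$, and put
$$H_0(y)=\tfrac12\sqrt y,\qquad H_1(y)=\tfrac12\sqrt y\,\big(1+\kappa\sin(\xi\log y)\big).$$
For $k\ge1$, the coefficient of $z^k$ in $1-(1-z)^\mu$ is
$$p_k(\mu)=\frac\mu k\prod_{l=1}^{k-1}\Big(1-\frac\mu l\Big).$$
The ratio
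$$\frac{|p_k(\frac12+i\xi)|}{p_k(\frac12)}=|1+2i\xi|\prod_{l=1}^{k-1}\Big(1+\frac{\xi^2}{(l-1/2)^2}\Big)^{1/2}$$
is bounded in $k$. For small $\kappa$, both $1-H_0(1-z)$ and $1-H_1(1-z)$ therefore have nonnegative coefficients. They are probability generating functions with $\mathbb P(N=1)\ge1/8$. So $H_0,H_1\in\mathcal P$.

The map $\Theta(t)=t+2\log(1+\kappa\sin\xi t)$ fixes $0$ and commutes with translation by $a$. It satisfies $H_1(e^t)=H_0(e^{\Theta(t)})$. Put
$$F_1(x)=e^{\ell_0(x-1)},\qquad F_0(x)=e^{\Theta(\ell_0(x-1))}.$$
For small $\kappa$, both belong to $\mathcal F_\beta$, and their densities differ on $A$. Yet $H_0(\eta_jF_0)=H_1(\eta_jF_1)$ for $j=0,1$. The data thus have the same law under the two pairs. □

*Proof of (ii).* A link in $\mathcal P$ satisfies $H'\ge\mathbb P(N=1)\ge1/L'$. A generating function is analytic and bounded by one on the unit disc. By Cauchy's estimates, each derivative of $H$ is bounded on $[\eta_*/L,1]$, uniformly over $\mathcal P$. So (A2) holds on $\mathcal P$ for every $\gamma$, with a constant depending on $\gamma$ in place of $L'$.

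Let the design have type $\tau\ge1$. By (20) and (21), $V(K)\lesssim K^{2\tau}$. For an integer $\gamma\ge2\tau\beta$ we get
$$\rho_n\lesssim n^{-\gamma/(\gamma+\tau)}\le n^{-2\beta/(2\beta+1)} .$$
Theorem 3.1 gives the upper bound. The lower bound is Step 4 of Section 6.3. □

### 6.7. Auxiliary inequalities

*Ingham (1936).* Let $\lambda_k$ be real numbers at mutual distance at least one, and let $J$ be an interval. There are absolute constants $c,C>0$ such that
$$\int_J\Big|\sum_k\mu_ke^{i\lambda_kt}\Big|^2dt\le C(1+|J|)\sum_k|\mu_k|^2 .$$
If $|J|\ge8$, the left side is at least $c\sum_k|\mu_k|^2$.

*Dvoretzky–Kiefer–Wolfowitz (Massart, 1990).* The empirical distribution function $\hat G$ of $n$ i.i.d. observations with distribution function $G$ satisfies $\mathbb P(\sup|\hat G-G|>y)\le2e^{-2ny^2}$.

*Talagrand (Klein and Rio, 2005).* Let $X_i$ be independent centered vectors in a separable Hilbert space. Suppose that $\|X_i\|\le b$ and that $\sum_i\operatorname{Var}\langle X_i,\varphi\rangle\le\sigma^2\|\varphi\|^2$ for all $\varphi$. Then, for an absolute constant $C$ and with probability at least $1-e^{-y}$,
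$$\Big\|\sum_iX_i\Big\|\le C\Big(\mathbb E\Big\|\sum_iX_i\Big\|+\sigma\sqrt y+by\Big).$$

## References

Abbring, J. H. and Ridder, G. (2015). Regular variation and the identification of generalized accelerated failure-time models. *Econometric Theory*, 31.

Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press.

Chen, S. (2002). Rank estimation of transformation models. *Econometrica*, 70.

Chiappori, P.-A., Komunjer, I., and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. *J. Econometrics*, 188.

Comte, F. and Rebafka, T. (2012). Adaptive density estimation in the pile-up model involving measurement errors. *Electron. J. Stat.*, 6.

Comte, F. and Rebafka, T. (2016). Nonparametric weighted estimators for biased data. *J. Statist. Plann. Inference*, 174.

De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Statist.*, 33.

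D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econom. Stud.*, 49.

Grossberg, M. D. and Nayar, S. K. (2003). Determining the camera response from images: what is knowable? *IEEE Trans. Pattern Anal. Mach. Intell.*, 25.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica*, 64.

Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.*, 41.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.*, 32.

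Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 46.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18.

Pensky, M. and Sapatinas, T. (2011). Multichannel boxcar deconvolution with growing number of channels. *Electron. J. Stat.*, 5.

Rebafka, T., Roueff, F., and Souloumiac, A. (2010). A corrected likelihood approach for the pile-up model with application to fluorescence lifetime measurements using exponential mixtures. *Int. J. Biostat.*, 6.

Schmidt, W. M. (1980). *Diophantine Approximation*. Lecture Notes in Mathematics 785, Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
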